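# The Limits of Social Norm Design with Limited Observations: Cooperation Below the c/b Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*— In a large community where a favor has cost $c$ and benefit $b$, no reputation scheme sustains steady-state cooperation among correctly informed users whose discount factor $\beta$ is below $c/b$. We determine how this limit moves when users estimate the reputation distribution from a sample. We work in the random matching model of Xu and van der Schaar, in which a user sees $M$ fresh reputations in each period and plans as if its estimate were true forever. We allow any finite set of labels, and any randomized update rule based on the two labels and the action in a match. If the estimate is the sample frequency, the equilibrium share of requests served can be brought arbitrarily close to one when**

$$\frac cb<\beta+\frac{\beta^2}{(1-\beta)\big(\beta+M(1-\beta)\big)},$$

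**and it cannot when the inequality is reversed. The threshold is the same if users correctly predict the behavior of each label. For the Beta beliefs of the original model and $\beta>c/b$, the least possible share of unserved requests has order $\rho_*^M$, with $\rho_*$ explicit. For large $M$, a norm with three labels comes within a factor $O(M)$ of this optimum from every initial state, whereas the original binary norms are exponentially worse when users optimize exactly.**

## I. Introduction

File-sharing networks, question-and-answer sites and review platforms depend on favors between strangers. A favor costs its provider $c$ and is worth $b>c$ to its requester, and two users seldom meet twice. Where prices are unsuitable, the usual remedy for free-riding is a *social norm* [2][3]. Every user carries a label, a social strategy says who should serve whom, and an update rule revises the labels.

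Such norms have mostly been designed for users who know how the labels are distributed. Zhang, Park and van der Schaar [4] optimize norms at their stationary distribution. Zhang and van der Schaar [5] consider users who respond to a broadcast distribution. Clark, Fudenberg and Wolitzky [6] study the steady states of general record systems. With correct information there is a familiar barrier: a favor is repaid no earlier than the next period, so cooperation requires $\beta b\ge c$.

Xu and van der Schaar [1] considered users who see only $M$ reputations per period. They analyzed a one-parameter family of binary norms, bounded its efficiency, and found its best member for $M=0$ and, when $b/c$ is large, for $M=1$. They also suggested that randomized punishment can stand in for additional labels. This leaves the basic design question open: what is the best that *any* norm can do with $M$ observations?

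Work on sampling equilibrium [7][8][9] studies how finite samples affect play in a given game. Heller and Mohlin [10] let users sample a partner's past actions, and Jehiel and Samuelson [11] show that coarse beliefs can support cooperation under private monitoring. To our knowledge, no earlier work bounds the performance of all norms when the label distribution is sampled.

We use several ideas from elsewhere. Contracts that act as bets against mistaken beliefs appear in Eliaz and Spiegler [12], plans that are postponed indefinitely in O'Donoghue and Rabin [13], and payoff-irrelevant tags in Riolo, Cohen and Axelrod [14]. Our lower bounds combine a version of the tight simulation lemma of Lobel and Parr [15] with the replace-one argument of learning theory [16].

All our results concern a continuum of users who draw fresh samples and treat their current estimates as permanent. Unless stated otherwise, users expect bad users to refuse and all others to follow the social strategy, as in [1]. The contributions are as follows.

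- For every belief that is a weighted average of the sample and two prior labels, we bound the least equilibrium loss over all norms from both sides, in terms of one explicit function of the weights (Theorem 1). The upper bound comes from a single sequence of norms, which leave the prior labels unoccupied.
- For frequency beliefs we obtain the threshold in the abstract (Theorem 2). It shows that limited observations can help. If $\beta=0.9$ and $M\le 801$, almost every request can be served for any $b>c$. With unlimited observations and correct predictions, no request is served once $c/b>0.9$.
- For the Beta beliefs of [1] and $\beta>c/b$, we find the optimal loss up to a constant factor as $M$ grows (Theorem 3). Three labels attain its exponential rate from every initial state (Proposition 5).

Section II gives the model, and Section III treats the user's problem and equilibrium. Section IV contains the design results. Section V evaluates the formulas and Section VI concludes.

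## II. System Model

### A. Setup

There is a unit mass of users, and time is discrete. In each period every user is the requester in one match and the provider in another, with partners drawn uniformly and independently. The provider serves ($a=1$) or refuses ($a=0$), and its action is recorded without error. Users discount by $\beta\in(0,1)$. From now on we set $b=1$, so that $c\in(0,1)$ is the cost-to-benefit ratio.

### B. Social norms with arbitrary labels

A social norm is a triple $(\Theta,\sigma,\tau)$. The label set $\Theta$ is finite and contains a bad label $0$ and a good label $1$. The social strategy $\sigma(\theta,\theta')\in\{0,1\}$ is the action prescribed to a provider $\theta$ facing a requester $\theta'$. After action $a$, the provider's next label is drawn from a distribution $\tau(\cdot\mid\theta,\theta',a)$. The norms of [1] have $\Theta=\{0,1\}$.

A *conjecture* $s(x,\theta)\in[0,1]$ is the probability with which a user labeled $\theta$ expects to be served by a provider labeled $x$. We always require $s(0,\cdot)=0$. The *standard conjecture*, used in [1], is $s(x,\theta)=\sigma(x,\theta)$ for $x\ne0$. It is our default, but the lower bounds in Theorems 1–3 hold for every conjecture. In particular, they cover users who distrust other labels as well.

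### C. Belief heterogeneity

Let $\mu$ be the current distribution of labels. In each period a user draws labels $X_1,\dots,X_M$ independently from $\mu$. It also draws nonnegative weights $w=(w_-,w_+,w_1,\dots,w_M)$ that sum to one. The sample and the weights are independent of each other, of the past, and of the current matches. The user's belief is

$$\nu=w_-\mathbf 1_0+w_+\mathbf 1_1+\sum_{i=1}^M w_i\mathbf 1_{X_i},\tag{1}$$

where $\mathbf 1_x$ is the point mass at $x$. The first two terms represent the prior. We call the law of $w$ the *belief rule*. Two rules are of particular interest.

- *Frequency rule.* Here $M\ge1$, $w_-=w_+=0$ and $w_i=1/M$, as in [7][8].
- *Beta rule.* Here $w$ is uniform on the simplex. With binary labels and $m$ good observations, $\nu(1)$ has the $\mathrm{Beta}(m+1,M-m+1)$ law. This is exactly the belief model of [1].

We write

$$r=1-w_-,\qquad \bar w=\sum_{i=1}^Mw_i,\qquad h=\frac{\beta r}{1-\beta}.$$

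## III. System Dynamics and Equilibrium

### A. User's decision problem

A user plans as though all future partners will be drawn from $\nu$. Its values are the unique solution of

$$\begin{aligned}
V_\nu(\theta)&=\sum_x\nu(x)\big[s(x,\theta)+W_\nu(\theta,x)\big],\qquad W_\nu=\max\{Q^0_\nu,Q^1_\nu\},\\
Q^a_\nu(\theta,x)&=-ca+\beta\sum_y\tau(y\mid\theta,x,a)V_\nu(y).
\end{aligned}\tag{2}$$

A provider $\theta$ facing $\theta'$ chooses an action that maximizes $Q_\nu^a(\theta,\theta')$. Refusal is free and the expected benefit per period is at most $r$, so

$$0\le\beta V_\nu\le h,\qquad 0\le W_\nu\le h,\qquad Q^0_\nu-Q^1_\nu\le h+c\le\frac1{1-\beta}.\tag{3}$$

In [1], the threshold belief of a good user is computed on the assumption that, once punished, it would keep serving to regain its label. Our users solve (2) exactly and may plan to give up. The two calculations agree for the mildest punishment.

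The first proposition measures how much one observation can change a plan's value. Put

$$d(p)=\frac{\beta p(1+h)}{1-\beta+\beta p}\le\frac{p}{(1-\beta)^2}.\tag{4}$$

**Proposition 1.** Fix a norm and a conjecture.

1. Let $\nu,\nu'$ each put mass at least $1-r$ on label $0$, and let their total variation distance be at most $p\le1$. Then $|Q^a_\nu-Q^a_{\nu'}|\le d(p)$ everywhere.
2. For fixed $w$ and $\theta$, with expectations taken over the sample,

$$\mathbb E\,W_\nu(\theta,X_i)\le\sum_x\mu(x)\,\mathbb E\,W_\nu(\theta,x)+d(w_i).\tag{5}$$

**Proof:** (1) Let $D=\max_\theta|V_\nu(\theta)-V_{\nu'}(\theta)|$. The two sets of $Q$-values, and hence of $W$-values, differ by at most $\beta D$. The two beliefs have a common part of mass $1-p$. On the remaining mass we use $0\le s+W\le1+h$. Thus $D\le(1-p)\beta D+p(1+h)$, which gives $\beta D\le d(p)$.

(2) Form $\nu'$ from $\nu$ by replacing $X_i$ with an independent copy. Part 1 gives $W_\nu(\theta,X_i)\le W_{\nu'}(\theta,X_i)+d(w_i)$. The belief $\nu'$ has the law of $\nu$ and is independent of $X_i$. Taking expectations gives (5). ■

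### B. Dynamics and equilibrium

Given $\mu$, draw the labels $\theta,\theta'$ of a provider and a requester independently from $\mu$. Draw the provider's belief by (1), and let it take an optimal action $a$, breaking ties in any way. The next label distribution is $\mathbb E\,\tau(\cdot\mid\theta,\theta',a)$.

**Definition 1.** An *equilibrium* is a distribution $\mu$, together with a tie-breaking rule, for which the next distribution is again $\mu$. The conjecture is *correct* in that equilibrium if $s(x,\theta)$ is the actual probability that $x$ serves $\theta$, for every $\theta$ and every $x$ with $\mu(x)>0$.

The *loss* in a period is $\varepsilon=\mathbb P(a=0)$, and the *efficiency* is $1-\varepsilon$. Average welfare is $(1-c)(1-\varepsilon)$. We use this measure in place of the share of good labels, which a general update rule could set at will.

### C. Unlimited observations

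We first establish the benchmark. Part 1 below is the usual $c/b$ rule. Part 2 shows that large samples approach it uniformly over all norms.

**Proposition 2.** Let $c>\beta$. Consider any equilibrium of any norm in which the conjecture is correct.

1. With unlimited observations, meaning $\nu=\mu$, the efficiency is zero.
2. Under the frequency rule, the efficiency is at most $A_1\exp(-A_2M)$, where $A_1,A_2>0$ depend only on $\beta$ and $c$.

**Proof:** We prove part 2 first. Let $\bar V,\bar Q^a$ be the means of $V_\nu,Q^a_\nu$ over the sample, and let $\bar W=\max_a\bar Q^a\ge0$. Put $T=(c-\beta)/2$ and $\delta=(1-\beta)T/4$.

McDiarmid's inequality [17] says that a function of $M$ independent variables, each of which can change it by at most $D$, deviates from its mean by more than $\delta$ with probability at most $2\exp(-2\delta^2/(MD^2))$. Apply it using Proposition 1 and (4). For a fixed pair of labels, both $Q$-values are within $\delta$ of their means except with probability

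$$\omega=4\exp\big(-2\delta^2(1-\beta)^4M\big).$$

By enlarging $A_1$, we may assume that $M$ is so large that $h\omega+d(1/M)\le\delta$. Define

$$Z=(\bar W-T)_+,\qquad G(y)=\sum_x\mu(x)\big[s(x,y)+Z(y,x)\big]\ge0.$$

Since $\mathbb EW_\nu\le\bar W+\delta+h\omega$, inequality (5) gives $\bar V\le G+T+2\delta$.

Suppose the provider's $Q$-values are within $\delta$ of their means, and that it chooses $a$. Then $\bar W\le\bar Q^a+2\delta$. Because $\beta T+4\delta=T$,

$$\bar W(\theta,\theta')-T\le\beta\sum_y\tau(y\mid\theta,\theta',a)G(y)-ca .$$

If $a=0$, the right side is nonnegative. If $a=1$, we use $Z\le\bar W$. In both cases

$$Z(\theta,\theta')\le\beta\sum_y\tau(y\mid\theta,\theta',a)G(y)-(c-T)a.$$

On the exceptional event this inequality fails by at most $h+c\le1/(1-\beta)$.

Now take expectations. The next label has law $\mu$, and correctness of the conjecture gives $\sum_y\mu(y)G(y)=1-\varepsilon+\mathbb EZ$. Hence

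$$0\le(1-\beta)\,\mathbb EZ\le-(c-\beta-T)(1-\varepsilon)+\frac{\omega}{1-\beta},$$

so $1-\varepsilon\le\omega/((1-\beta)T)$. This proves part 2. When $\nu=\mu$, the same argument applies with $\omega=0$ and without the term $d(1/M)$, which proves part 1. ■

## IV. Optimal Social Norm Design

Fix $\beta$, $c$ and a belief rule. Let $\Lambda$ be the infimum of the loss over all norms and all their equilibria under the standard conjecture. We bound $\Lambda$ in terms of the *capacity*

$$C(w)=\frac{\beta r}{1-\beta}-\beta^2\sum_{i=1}^M\frac{w_i(r-w_i)}{1-\beta+\beta w_i}.\tag{6}$$

Since $h=\beta r+\beta h$ and $h-d(p)=\beta(r-p)/(1-\beta+\beta p)$, an equivalent form is

$$C(w)=\beta r+\beta(1-\bar w)h+\beta\sum_{i=1}^Mw_i\,d(w_i).\tag{7}$$

**Theorem 1.** For all $\beta$, $c$, $M$ and every belief rule,

$$\frac{1-\beta}{2}\,\mathbb E\big(c-C(w)\big)_+\ \le\ \Lambda\ \le\ 2\,\mathbb P\big(C(w)\le c\big).\tag{8}$$

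The lower bound holds for the loss of every equilibrium under every conjecture.

Roughly speaking, $C(w)$ is the largest cost that a user with weights $w$ can be induced to pay in almost every period. We prove the two bounds in turn and then apply them to the two belief rules.

### A. A bound for every norm

**Proposition 3.** Consider an equilibrium $\mu$ with loss $\varepsilon$, under any conjecture. Let $\Delta=Q^0_\nu(\theta,\theta')-Q^1_\nu(\theta,\theta')$, where $\theta,\theta',X_1,\dots,X_M$ are independent with law $\mu$. For every fixed $w$,

$$\mathbb E\,\Delta_+\ge c-C(w)-\varepsilon h.\tag{9}$$

**Proof:** Let $U=\mathbb EW_\nu(\theta,\theta')$. Then $U\ge0$ and $U=\mathbb EQ^1_\nu(\theta,\theta')+\mathbb E\Delta_+$.

Let $\mu^1=\mathbb E\,\tau(\cdot\mid\theta,\theta',1)$ be the label distribution that would result if everybody served. Actual behavior produces $\mu$, and it differs from universal service with probability $\varepsilon$. So $\mu^1$ is within $\varepsilon$ of $\mu$ in total variation. The belief is independent of $(\theta,\theta')$, and therefore (3) gives

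$$\mathbb EQ^1_\nu(\theta,\theta')=-c+\beta\sum_y\mu^1(y)\,\mathbb EV_\nu(y)\le-c+\beta\,\mathbb EV_\nu(\theta)+\varepsilon h.$$

In (2), bound the expected benefit by $r$, the two prior terms using $W_\nu\le h$, and the sample terms by (5). This gives

$$\mathbb EV_\nu(\theta)\le r+(1-\bar w)h+\sum_iw_i\big(U+d(w_i)\big).$$

Combining these relations with (7),

$$0\le(1-\beta\bar w)U\le-c+C(w)+\varepsilon h+\mathbb E\Delta_+.\qquad■$$

**Proof of the lower bound in Theorem 1:** A provider refuses whenever $\Delta>0$. By (3) and (9),

$$(1-\beta)\big(c-C(w)\big)_+\le\mathbb P(a=0\mid w)+\varepsilon.$$

Averaging over $w$ makes the right side $2\varepsilon$. ■

### B. The tag norm

The *tag norm* has two parameters, an integer $K$ and a number $\eta\in(0,1]$. The labels $0$ and $1$ are *reserved*: they never change, and no user is given them. Every other label consists of a permanent *tag* in $\{1,\dots,K\}$ and a *status*. The statuses are free ($\mathsf F$), exempt ($\mathsf E$), pinned at $j$ ($\mathsf P_j$) and suspended at $j$ ($\mathsf S_j$), for $1\le j\le K$. In the last two cases we call $j$ the user's *pin*.

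Service is prescribed in every match, with three exceptions. An exempt provider serves nobody. A reserved requester is not served. A requester suspended at $j$ is served only by providers with tag $j$.

The provider's status is updated by the first rule that applies.

- **(R1)** An exempt provider becomes free with probability $\eta$ and otherwise stays exempt.
- **(R2)** A provider becomes exempt if its pin equals the requester's tag, or if it is free and the requester is reserved.
- **(R3)** A provider that gives a prescribed service becomes free.
- **(R4)** Any other provider keeps its pin or, having none, takes the requester's tag as its pin. It is suspended if it was already suspended or has just refused a prescribed service. Otherwise it is pinned.

The idea is as follows. Refusing a requester with tag $j$ is cheap for a user who thinks that tag $j$ is common, and expensive for one who thinks it is rare. A user expects tomorrow's requester to have one of the tags in its sample. Today's requester almost never has one. So the user serves today, expecting that refusal will be cheap tomorrow, and tomorrow it draws a new sample and reasons in the same way.

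Call a distribution *admissible* if it has no reserved labels and gives each tag mass $1/K$. The dynamics preserve admissibility. Let $h_\eta=\beta r/(1-\beta+\beta\eta)$. Define $d_\eta$ and $C_\eta$ by (4) and (7) with $h_\eta$ in place of $h$. Then $C_\eta(w)$ increases to $C(w)$ as $\eta$ decreases to $0$.

Call a match *ordinary* if neither label is reserved, service is prescribed, and (R2) does not apply.

**Lemma 1.** Consider a provider in an ordinary match, and let $j$ be the pin it would have after refusing. Suppose that, for some $\lambda\in(0,1]$:

1. its sample contains no reserved label, no exempt label and no label with tag $j$;
2. $s\le\sigma$, and $s(x,\theta)\ge\lambda\sigma(x,\theta)$ for every $x\ne0$ with $\nu(x)>0$ and every $\theta$ with the provider's tag;
3. $\lambda C_\eta(w)>c$.

Then the provider strictly prefers to serve.

**Proof:** Write $V$ for $V_\nu$ as a function of the provider's status. When it is not suspended, the provider expects a benefit of at least $\lambda r$ per period. So $V(\mathsf E)\ge\lambda r+\beta(1-\eta)V(\mathsf E)$, that is, $\beta V(\mathsf E)\ge\lambda h_\eta$.

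Let $k$ be the tag of $X_i$, and let $m\ge w_i$ be the mass of that tag under $\nu$. Put $Y_i=\min\{V(\mathsf P_k),V(\mathsf S_k)\}$. A user with pin $k$ expects a benefit of at least $\lambda m$. If it always refuses, it becomes exempt with probability $m$ and otherwise keeps its pin. Hence

$$Y_i\ge\lambda m(1+h_\eta)+(1-m)\beta Y_i,\qquad\text{so}\qquad\beta Y_i\ge\lambda d_\eta(m)\ge\lambda d_\eta(w_i).$$

A free user becomes exempt on meeting a reserved requester, and obtains pin $k$ by refusing $X_i$. Therefore

$$\beta V(\mathsf F)\ge\lambda\beta\Big[r+(1-\bar w)h_\eta+\sum_iw_id_\eta(w_i)\Big]=\lambda C_\eta(w).$$

Thus serving has value $q=\beta V(\mathsf F)-c>0$.

Refusing has value $\beta V(\mathsf S_j)$. Tag $j$ has no mass under $\nu$, so in status $\mathsf S_j$ the user expects neither service nor exemption. It can only stay in $\mathsf S_j$ or pay $c$ to become free. Hence $V(\mathsf S_j)\le\max\{q,\beta V(\mathsf S_j)\}$, which implies $V(\mathsf S_j)\le q$. Refusing is therefore worth at most $\beta q<q$. ■

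**Proposition 4.** Under the tag norm and the standard conjecture, from every admissible initial distribution the losses $\varepsilon_t$ satisfy

$$\limsup_{t\to\infty}\varepsilon_t\le2\,\mathbb P\big(C_\eta(w)\le c\big)+\frac{6M+3}{K\eta}.\tag{10}$$

**Proof:** Let $e_t$ be the exempt mass. Rule (R2) applies with probability at most $1/K$, so

$$e_{t+1}\le(1-\eta)e_t+1/K.\tag{11}$$

Thus $e_t\le2/(K\eta)$ for all large $t$, and we consider only such $t$. Apply Lemma 1 with $\lambda=1$. Given the two labels in an ordinary match, the provider refuses with probability at most

$$\xi=\mathbb P\big(C_\eta(w)\le c\big)+\frac{3M}{K\eta}.$$

We may assume $\xi<1/2$, since otherwise (10) is trivial.

Let $n_t$ be the mass of users who are not suspended. A provider can end the period suspended only if it refuses in an ordinary match, or if both it and its requester were suspended. Hence

$$n_{t+1}\ge(1-\xi)\big(1-(1-n_t)^2\big).\tag{12}$$

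If $n_t=0$, then $n_{t+1}\ge1/K$ by (R2). The map on the right of (12) is increasing on $[0,1]$, and its iterates from any positive point converge to $(1-2\xi)/(1-\xi)$. So $\liminf n_t$ is at least this number.

A match is ordinary with probability at least $n_t-e_t-1/K$. Therefore $\liminf(1-\varepsilon_t)\ge1-2\xi-3/(K\eta)$, which is (10). ■

**Proof of the upper bound in Theorem 1:** Break ties in favor of serving. The next distribution is then a polynomial function of $\mu$, which maps the compact convex set of admissible distributions to itself. Brouwer's theorem gives an equilibrium, and its loss obeys (10). Take $\eta=K^{-1/2}$ and let $K\to\infty$. The events $\{C_\eta(w)\le c\}$ decrease to $\{C(w)\le c\}$, and the bound follows. ■

This sequence of norms does not depend on $\beta$, $c$, $M$ or the belief rule.

### C. Example 1: frequency beliefs

Under the frequency rule the reserved labels play no role, and (6) becomes the constant

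$$C_M=\frac{\beta}{1-\beta}-\frac{\beta^2(M-1)}{\beta+M(1-\beta)}=\beta+\frac{\beta^2}{(1-\beta)\big(\beta+M(1-\beta)\big)}.\tag{13}$$

It decreases from $\beta/(1-\beta)$ at $M=1$ to $\beta$ as $M\to\infty$.

**Theorem 2.** Under the frequency rule:

1. If $c<C_M$, then $\Lambda=0$. Moreover, there are norms and equilibria with correct conjectures and arbitrarily small loss.
2. If $c>C_M$, every equilibrium of every norm, under any conjecture, has loss at least $(1-\beta)(c-C_M)/2$.
3. If $c>\beta$, then for each $L$ the equilibrium losses of norms with at most $L$ labels are bounded away from zero.

**Proof:** Part 2 and the first statement of part 1 follow from Theorem 1.

(1) We construct equilibria with correct conjectures. Fix $\lambda<1$ and $\eta$ with $\lambda C_\eta>c$. Put $\xi=4M/(K\eta)$, and take $K$ so large that $\xi\le\min\{1-\lambda,1/8\}$. For the tag norm, define two nonempty compact convex sets.

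- $\mathcal D$ consists of the admissible distributions with exempt mass at most $1/(K\eta)$, suspended mass at most $2\xi$, and mass at most $2/K$ on each pin.
- $\mathcal S$ consists of the conjectures $s\le\sigma$ that vanish for reserved providers and are at least $1-\xi$ on ordinary matches.

Let $(\mu,s)\in\mathcal D\times\mathcal S$, and consider a provider in an ordinary match. With probability at least $1-M/(K\eta)-3M/K\ge1-\xi$, its sample contains no exempt label, no label with the tag $j$ of Lemma 1, and no label whose pin is the provider's tag. In that event, every prescribed service from a sampled label to a label with the provider's tag occurs in an ordinary match. So Lemma 1 applies and the provider serves.

An unprescribed service costs $c$ and has no effect on the label, so it is never given. Hence the actual service probabilities, set to zero for reserved providers, form an element $s'\in\mathcal S$.

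The next distribution $\mu'$ lies in $\mathcal D$. The bound on the exempt mass follows from (11). The suspended mass is at most $\xi+(2\xi)^2\le2\xi$, as in (12). A given pin is newly taken by mass at most $1/K$. An existing pin is kept only if the requester is suspended or the provider refuses in an ordinary match, which has probability at most $3\xi\le1/2$. So each pin again has mass at most $2/K$.

As the tie-breaking probabilities vary, the pairs $(\mu',s')$ form a nonempty convex set. This correspondence has a closed graph because the solution of (2) is continuous in $s$. Kakutani's theorem gives a fixed point, which is an equilibrium with a correct conjecture. Its loss is at most $3\xi+1/(K\eta)+1/K=O(1/K)$.

(3) Fix a label set. The tuples consisting of $\tau$, $s$, $\mu$ and the probabilities of serving at each $(\theta,\theta',X_1,\dots,X_M)$ that satisfy the equilibrium conditions form a compact set. The loss is continuous on it. So it suffices to exclude zero loss.

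Suppose the loss is zero, and fix $x$ with $\mu(x)>0$. The belief $\nu=\mathbf 1_x$ has positive probability, so under it serving is optimal at $(\theta,x)$ for every $\theta$ in the support of $\mu$. By stationarity, serving keeps the label in that support. The maximum $W^*$ of $W_\nu(\theta,x)$ over the support therefore satisfies $0\le W^*\le-c+\beta(1+W^*)$. This forces $c\le\beta$. ■

For $\beta<c<C_M$, Proposition 2 and Theorem 2 show that sampling error alone raises the attainable efficiency from zero to almost one. Part 3 shows that, in this range, randomization cannot substitute for additional labels.

### D. Example 2: Beta beliefs

Under the Beta rule, $r$ has density $(M+1)r^M$ on $[0,1]$. The vector $v=(w_+,w_1,\dots,w_M)/r$ is independent of $r$ and uniform on its simplex. Define

$$\varphi(\rho)=\frac{\beta\rho(1-\beta\rho)}{1-\beta}.$$

This function is concave, with $\varphi(0)=0$ and $\varphi(1)=\beta$. For $c<\beta$, the equation $\varphi(\rho)=c$ has exactly one root in $(0,1)$,

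$$\rho_*=\frac{1-\sqrt{1-4(1-\beta)c}}{2\beta}.\tag{14}$$

Moreover $\varphi'(\rho_*)>0$, and $\varphi>c$ on $(\rho_*,1]$.

**Theorem 3.** Under the Beta rule:

1. For all $\beta$, $c$ and $M$, we have $\Lambda\le2(c/C_{M+1})^{M+1}$.
2. If $c<\beta$, there is $A=A(\beta,c)>0$ such that $A\rho_*^M\le\Lambda\le2\rho_*^{M+1}$ for all sufficiently large $M$. The lower bound holds under every conjecture.

**Proof:** (1) Let $\psi(u)=u(1-u)/(1-\beta+\beta u)$, which is nonnegative and concave on $[0,1]$. Since $u/(1-\beta+\beta u)$ is increasing, the $i$th summand in (6) is at most $r\psi(v_i)$. Jensen's inequality over the $M+1$ coordinates of $v$ bounds the sum by $r(M+1)\psi(1/(M+1))$. Hence $C(w)\ge rC_{M+1}$, and Theorem 1 gives the claim.

(2) Direct calculation from (6) gives

$$C(w)-\varphi(r)=\frac{\beta^2}{1-\beta}\Big[rw_++\sum_i\frac{(1-\beta+\beta r)\,w_i^2}{1-\beta+\beta w_i}\Big].\tag{15}$$

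So $C(w)\ge\varphi(r)$, and Theorem 1 gives $\Lambda\le2\,\mathbb P(r\le\rho_*)=2\rho_*^{M+1}$.

For the lower bound, put $N=(1-\beta)^2(M+1)$. Each coordinate of $v$ has mean $1/(M+1)$ and second moment $2/((M+1)(M+2))$. So (15) yields $\mathbb E[C(w)\mid r]\le\varphi(r)+3/N$. Let

$$r_0=\rho_*-\frac{5}{\varphi'(\rho_*)N},$$

which is positive for large $M$. Concavity gives $\varphi(r_0)\le c-5/N$.

Consider an equilibrium with loss $\varepsilon$. We may assume $\varepsilon\le1/(M+1)$, since otherwise the bound holds for large $M$. Then $\varepsilon h\le1/N$. Regard the quantity $\Delta$ of Proposition 3 as a function $\Delta(r)$, with $\theta,\theta'$, the sample and $v$ held fixed. Averaging (9) over $v$ gives

$$\mathbb E\,\Delta(r_0)_+\ge(5-3-1)/N=1/N.$$

By Proposition 1 and (4), $\Delta(r)$ is Lipschitz with constant $\ell=2/(1-\beta)^2$. Also $\Delta\le\ell$ by (3). So whenever $\Delta(r_0)>0$, the provider refuses for every $r$ in the interval

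$$\big[r_0,\ r_0+(1-\rho_*)\Delta(r_0)/\ell\big]\subseteq[r_0,1].$$

The density of $r$ on this interval is at least $(M+1)r_0^M$. Therefore

$$\varepsilon\ge(M+1)r_0^M\,\frac{1-\rho_*}{\ell N}=\frac{1-\rho_*}{2}\,r_0^M.$$

Finally, $(r_0/\rho_*)^M$ converges to a positive constant. ■

The upper bounds in Theorem 3 use many labels, and they offer rewards for meeting prior labels that nobody holds. Neither feature is needed for the optimal exponential rate.

Recall the norms of [1]. Only good requesters are to be served, and meeting a bad requester changes nothing. Refusing a good requester gives label $0$. Serving one preserves label $1$, or restores it with probability $\alpha$.

The *insured norm* adds an exempt label $\mathsf E$, which counts as good. Its social strategy is again to serve exactly the good requesters. For $c<\beta$, let $\delta=(1-\rho_*)/4$, $\zeta=1/M$ and $\eta=\delta\zeta/2$. The provider first receives a provisional label.

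- An exempt provider receives $1$ with probability $\eta$, and otherwise $\mathsf E$.
- Any other provider facing a good requester receives $1$ if it serves and $0$ if it refuses.
- Facing a bad requester, a provider labeled $1$ receives $\mathsf E$, and one labeled $0$ receives $0$.

Each provisional $0$ is then replaced by $\mathsf E$ with probability $\zeta$.

Neither $\sigma$ nor $\tau$ distinguishes a partner labeled $\mathsf E$ from one labeled $1$. Exemption can therefore be kept private, and users see binary reputations and form the same beliefs as in [1]. The exemption insures pessimists: a user who expects to meet many bad requesters also expects to be excused from serving.

**Proposition 5.** Let $c<\beta$, and assume the Beta rule and the standard conjecture.

1. For all sufficiently large $M$, the insured norm has $\limsup_t\varepsilon_t\le A'M\rho_*^M$ from every initial distribution, where $A'$ depends only on $\beta$ and $c$.
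2. Every norm of [1] has loss at least $\rho_1^{M+1}$ in every period, where $\rho_1=\dfrac{(1-\beta)c}{\beta(1-c)}\in(\rho_*,1)$.

**Proof:** (1) Let $\rho=1-\nu(0)$. For a non-exempt provider facing a good requester, refusal has value $R=\beta[(1-\zeta)V(0)+\zeta V(\mathsf E)]$. If refusal is optimal, then $V(0)=R$, and so $R\le\zeta/(1-\beta)^2$. On the other hand,

$$V(\mathsf E)\ge\frac{\rho}{1-\beta+\beta\eta}\ge\frac{\rho}{1-\beta}-\frac{\eta}{(1-\beta)^2},\qquad V(1)\ge\rho+(1-\rho)\beta V(\mathsf E).$$

Hence serving has value $\beta V(1)-c\ge\varphi(\rho)-c-\eta/(1-\beta)^2$. By concavity, $\varphi(\rho)-c\ge(\beta-c)(\rho-\rho_*)$ on $[\rho_*,1]$. So refusal is optimal only if

$$\rho\le\hat\rho:=\rho_*+\frac{2}{M(1-\beta)^2(\beta-c)}.$$

Let $f(y)=\mathbb P(\rho\le\hat\rho)$ when the bad mass is $y$. Given $j$ bad observations, $\rho$ has the law of the $(M-j+1)$th smallest of $M+1$ independent uniform variables. Thus $\rho\le\hat\rho$ means that at most $j$ of these variables exceed $\hat\rho$. For $j=0$ this has probability $\hat\rho^{M+1}$. For any $j$ and large $M$, Markov's inequality bounds the probability by

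$$2^j\Big(\frac{1+\hat\rho}2\Big)^{M+1}\le2^j(1-\delta)^{M+1}.$$

The number $j$ is binomial, so $\mathbb E[j2^j]=2My(1+y)^{M-1}$. Consequently, for large $M$ and all $y\le\delta$,

$$f(y)\le\hat\rho^{M+1}+2M(1-\delta^2)^{M-1}y\le\hat\rho^{M+1}+y/4.\tag{16}$$

Let $y_t$ and $e_t$ be the bad and exempt masses, and let $z_t$ be the mass that receives a provisional $0$. Then

$$y_{t+1}\le z_t\le y_t^2+f(y_t),\qquad \zeta z_t\le e_{t+1}-(1-\eta)e_t\le y_t+z_t.$$

If $y_t>\delta$ for all $t$, these inequalities give $\liminf e_t\ge\zeta\delta/\eta=2$, which is impossible. So $y_t\le\delta$ at some time.

At such a time, (16) and $\delta<1/4$ give $z_t\le y_t/2+\hat\rho^{M+1}$. This is at most $\delta$ for large $M$, so the same inequality holds at all later times. Therefore

$$\limsup y_t\le\limsup z_t\le2\hat\rho^{M+1},\qquad\limsup e_t\le4\hat\rho^{M+1}/\eta.$$

The loss is at most $e_t+y_t+f(y_t)$. Since $\hat\rho^M=O(\rho_*^M)$ and $1/\eta=O(M)$, part 1 follows.

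(2) Let $\rho=\nu(1)<\rho_1$. A user that never serves has values $V(0)=0$ and $V(1)=\rho/(1-\beta+\beta\rho)$. The condition $\rho<\rho_1$ is equivalent to $\beta V(1)<c$. So, for every $\alpha$, these values solve (2) with refusal strictly optimal. Since $\rho\le r$, the loss is at least $\mathbb P(r<\rho_1)=\rho_1^{M+1}$.

Finally, $c<\beta$ gives $\rho_1<1$ and $\beta\rho_1<c$. Hence $\varphi(\rho_1)=c(1-\beta\rho_1)/(1-c)>c$, and $\rho_1>\rho_*$. ■

## V. Numerical Illustrations

The numbers in this section are evaluations of the formulas above.

For frequency beliefs and $b/c=2$, the table gives the critical discount factor, at which $C_M=c$.

| $M$ | 1 | 2 | 6 | 20 | 100 | $\infty$ |
|---|---|---|---|---|---|---|
| critical $\beta$ | 0.333 | 0.368 | 0.421 | 0.464 | 0.491 | 0.500 |

For patient users the effect persists at large sample sizes. By (13), $C_M\ge1$ exactly when

$$M\le\frac{\beta^2}{(1-\beta)^3}-\frac{\beta}{1-\beta}.$$

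In this range every socially valuable exchange can be sustained almost fully. At $\beta=0.9$ the condition is $M\le801$.

Beta beliefs also allow cooperation below the $c/b$ threshold. For $\beta=0.9$, $c=0.95$ and $M=10$, Theorem 3 gives $\Lambda<3\times10^{-8}$. Above the threshold, the gain from insurance can be large. For $\beta=0.9$ and $c=0.8$, the optimal rate is $\rho_*\approx0.097$, whereas the norms of [1] cannot improve on $\rho_1\approx0.444$.

## VI. Conclusions

We have bounded what any finite social norm can achieve in steady state when users plan from $M$ sampled reputations. For frequency beliefs, the threshold for near-full efficiency moves from $c/b=\beta$ to $c/b=C_M$. For Beta beliefs with $\beta>c/b$, the optimal loss has order $\rho_*^M$, and one private exempt status attains this exponential rate from every initial state.

The gains rely on the belief model of [1], in which users do not accumulate observations, do not learn from the requester in front of them, and do not anticipate their own changes of mind. We have not settled the boundary case $c/b=C_M$, or the exact value of $\Lambda$ when it is positive. Users with longer memories and errors in reported actions are not covered.
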